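\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\E[\texttt{OPT}]}
\newcommand{\del}{\E[\texttt{DEL}]}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Delegated Pandora's Box without Cap Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the delegated Pandora's box problem, a principal relies on a self-interested agent to probe independent elements, at a cost, and to propose a feasible set of them. Bechtel, Dughmi, and Patel showed that if the constraint has an $\alpha$-selectable greedy online contention resolution scheme, then a principal who chooses how the costs are shared can secure an $\alpha/2$ fraction of her non-delegated utility. We give a short proof of this theorem, with $\alpha$ in place of $\alpha/2$. As in the original proof, the agent breaks ties in the principal's favor. The argument consists of two elementary lemmas and an averaging step, and uses no cap values, quantiles, or prophet inequalities. The same lemmas give their theorem for the free-agent model with discounted costs. Finally, adapting a recent matroid decomposition, we prove their remaining theorem, on binary distributions with a matroid constraint, with factor $1/2$ in place of $1/4$.
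\end{abstract}

\section{Introduction}

We revisit the delegation of stochastic search with probing costs. Kleinberg and Kleinberg \cite{KK} studied the case in which one element is selected. Bechtel, Dughmi, and Patel \cite{BDP} allowed any set of elements satisfying a downward-closed constraint, so that the task being delegated is the generalized Pandora's box problem \cite{Weitzman,Singla}.

As an example, consider a museum (the principal) that asks a dealer (the agent) to assemble a purchase of paintings (the elements). A painting must be appraised (probed) before it can be bought, and the appraisal reveals its value to each party. The museum announces in advance which purchases it will approve. How well it can do depends on who pays for the appraisals:
\begin{itemize}
\item In the \emph{standard model}, both parties bear each cost.
\item In the \emph{free-agent model}, only the principal does.
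\item In the \emph{shared-cost model}, the principal decides how each cost is divided.
\end{itemize}
The goal is a mechanism that earns her a constant fraction of what she could earn by searching alone.

\subsection*{Models and Results}

There are three theorems in \cite{BDP}, one for each model. We take the main one to be the reduction from shared-cost delegation to greedy online contention resolution schemes (OCRS), and we prove all three. Throughout, values are additive and have finite means, and ties are broken in the principal's favor. Like the originals, our theorems assert the existence of deterministic mechanisms and say nothing about running time.

\begin{center}
\begin{tabular}{llll}
Model & Hypothesis & Factor in \cite{BDP} & Factor here\\\hline
Shared-cost & $\alpha$-selectable greedy OCRS & $\alpha/2$ (Thm.~6.1) & $\alpha$ (Thm.~\ref{thm:shared})\\
Free-agent & the same, and discount $\ge 1-\alpha$ & $\alpha$ (Thm.~5.2) & $\alpha$ (Thm.~\ref{thm:free})\\
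Standard & binary distributions, matroid & $1/4$ (Thm.~4.3) & $1/2$ (Thm.~\ref{thm:matroid})
\end{tabular}
\end{center}

The original proof of the shared-cost theorem truncates the values at their Weitzman caps and invokes Singla's bound on the optimum \cite{Singla}. It then obtains quantile thresholds from a concave program, applies the prophet inequality of \cite{FSZ}, and returns to costly search through a theorem of Esfandiari et al.\ \cite{EHLM}. The agent's incentives are treated in three cases, the last of which discards part of the ground set and loses a factor of $2$.

Two observations replace these steps. First, the principal can read her acceptance rules off her own optimal policy: she permits a value of element $i$ if that policy would select it against a fresh sample of the other values (Lemma~\ref{lem:sample}). This needs no description of the policy and no special treatment of atoms. Second, an element on which the agent only breaks even can be postponed to the end of his search at no loss to him (Lemma~\ref{lem:sweep}). Such elements can therefore coexist with all the others, which removes both the split of the ground set and the factor of $2$. The proof in Section~\ref{sec:shared} uses no outside result, and the free-agent theorem follows in a few more lines.

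The binary theorem has no OCRS in its hypothesis, so we prove it from basic matroid theory. That proof also gives factor $1/2$ for matroids in the shared-cost model, which matches the upper bound in \cite[Proposition~6.3]{BDP}. We do not revisit the impossibility results of \cite{BDP}.

\subsection*{Additional Discussion of Related Work}

Bechtel and Dughmi \cite{BD} introduced the use of greedy OCRS in delegation. From \cite{BDP} we keep the form of the mechanism, the rule for dividing costs, and the idea of fixing the best of a random family of mechanisms. Resampling the other coordinates comes from the reduction of prophet inequalities to OCRS by Ezra, Feldman, Gravin, and Tang \cite{EFGT}; we apply it to an adaptive policy that pays to probe. Rounding the marginals of an optimal policy by contention resolution appears in \cite{GN} and, with costs, in \cite{GJSS}. Simulating a probe by a private sample is a standard device in stochastic probing.

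The matroid decomposition in Section~\ref{sec:binary} and the span argument used with it are due to Kalantarzadeh and Pashkovich \cite{KP} and to Abdi, Banihashem, Hajiaghayi, and Mittal \cite{ABHM}. The latter obtain factor $1/2$ for matroid delegation without probing costs. We add the costs to their argument and prove what we use.

\section{Preliminaries}

\subsection{Pandora's Box}

We are given a finite ground set $E$, a downward-closed family $\I\subseteq 2^E$, independent values $X_i\ge0$ with finite means, and costs $c_i\ge0$. A \emph{policy} adaptively probes elements, paying $c_i$ to see $X_i$, and then selects a set $S\in\I$ of probed elements. Let $\opt$ be the largest expected value of $\sum_{i\in S}X_i$ minus the costs paid. By backward induction, a deterministic policy attains it. We write $u(S)=\sum_{i\in S}u_i$ and $S+i=S\cup\{i\}$.

We use one property of policies: whether $i$ is probed is determined by the outcomes of the \emph{other} elements and by the policy's coins, if any. Hence, for an integrable function $f$ of the outcome of $i$,
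\begin{equation}\label{eq:probe}
\E\big[f\cdot\one\{i\text{ probed}\}\big]=\E[f]\cdot\Pr[i\text{ probed}].
\end{equation}

\subsection{Greedy OCRS}

Let $P_\I=\operatorname{conv}\{\one_S:S\in\I\}$. Since $\I$ is downward closed, $P_\I$ is closed under decreasing coordinates toward $0$. Given a downward-closed $\F\subseteq\I$ and a set $A\subseteq E$, call $i$ \emph{safe} if $J+i\in\F$ for every $J\in\F$ with $J\subseteq A$. Sets $J$ that contain $i$ pass this test trivially, so safety of $i$ depends only on $\F$ and $A\setminus\{i\}$.

\begin{definition}[\cite{FSZ}]
An \emph{$\alpha$-selectable greedy OCRS} for $P_\I$ assigns to each $p\in P_\I$ a downward-closed family $\F\subseteq\I$, possibly random, with the following property. If $A$ contains each element $j$ with probability $p_j$, independently of the other elements and of $\F$, then every element is safe with probability at least $\alpha$.
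\end{definition}

\section{Delegation Model}

We use the model of \cite{BDP}. Probing $i$ now reveals a pair $(X_i,Y_i)$ of nonnegative values with finite means, for the principal and the agent respectively. The pairs are independent across elements, and the two values in a pair may be correlated. The principal commits to a set $\R$ of acceptable proposals. The agent probes adaptively and proposes a set $S\in\I$ of probed elements together with their true outcomes. If the proposal is in $\R$, the two parties receive $X(S)$ and $Y(S)$; otherwise they receive nothing. The standing assumptions $\E[X_i]>c_i$ and $\E[Y_i]>c_i$ of \cite{BDP} will be needed only in Section~\ref{sec:binary}.

\subsection{Model Variants}

Each probe of $i$ costs the agent $c_i'$ and the principal $k_i$. In the standard model, $c_i'=k_i=c_i$. In the free-agent model with discount $\delta\le 1$, we have $c_i'=0$ and $k_i=(1-\delta)c_i$. In the shared-cost model, the principal announces $c_i'\in[0,c_i]$ along with $\R$, and $k_i=c_i-c_i'$.

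\subsection{Delegation Guarantees}

The agent plays a \emph{best response}, meaning a policy that maximizes his expected utility, and breaks ties in favor of the principal. This convention is stated in \cite{BDP} for the free-agent model and is used in their shared-cost proof, where the agent is made indifferent. To bound the principal's expected utility $\del$ from below, it therefore suffices to exhibit one good best response. That response may use private coins, since some fixing of the coins is a best response that is at least as good for her.

A mechanism is an \emph{$\alpha$-factor strategy} if $\del\ge\alpha\,\opt$, where $\opt$ always refers to the full costs $c_i$. It is \emph{agent-agnostic} if it has this guarantee for every distribution of the agent's values.

All our mechanisms have the following form. Choose a downward-closed $\F\subseteq\I$ and Borel sets $B_i\subseteq[0,\infty)$. Call $i$ \emph{active} if $X_i\in B_i$, and let $A$ be the set of active elements. The mechanism $\R(\F,B)$ accepts $S$ exactly when $S\in\F$ and $S\subseteq A$. We may assume that the agent's proposal is always acceptable, as he can propose $\emptyset$. For fixed $\F$ and $B$, put $L=\{i:B_i\ne\emptyset\}$ and
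\[
a_i=\E[X_i\one\{X_i\in B_i\}],\qquad
d_i=\E[Y_i\one\{X_i\in B_i\}],\qquad
g_i=\Pr[i\text{ safe}].
\]
The event that $i$ is safe is independent of $(X_i,Y_i)$, and $g_i$ does not depend on $B_i$.

\section{Shared-Cost Model}\label{sec:shared}

We first choose the sets $B_i$, then describe a best response to them, and then add up the principal's utility one element at a time. Write $v_i=(a_i-c_i)_+$, which is a function of $B_i$.

\begin{lemma}\label{lem:sample}
There are random sets $B_i$, independent of each other and of the true outcomes, such that $a_i>c_i$ whenever $B_i\neq\emptyset$, the vector $p=(\Pr[X_i\in B_i])_{i\in E}$ lies in $P_\I$, and $\sum_i\E[v_i]\ge\opt$. Their law does not depend on the agent's values.
\end{lemma}

\begin{proof}
Fix a deterministic optimal policy for the non-delegated problem, and let $S^*(x)$ be the set it selects on the value vector $x$. For each $i$ separately, draw a fresh copy $X'_{-i}$ of the other elements' values and let
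\[
B_i=\{x_i\ge 0: i\in S^*(x_i,X'_{-i})\}.
\]
Then $\Pr[X_i\in B_i]=\Pr[i\in S^*(X)]$, so $p\in P_\I$. On the input $(X_i,X'_{-i})$, the sample $X'_{-i}$ determines whether the policy probes $i$. If it does, its net gain from $i$, averaged over $X_i$, is $a_i-c_i$; otherwise the gain is $0$. Both are at most $v_i$. Averaging over the sample and summing over $i$ gives $\opt\le\sum_i\E[v_i]$.

Finally, replace $B_i$ by $\emptyset$ whenever $a_i\le c_i$. This leaves $v_i$ unchanged and can only decrease $p$.
\end{proof}

For the next lemma, call $i$ \emph{break-even} if $c_i'=d_i$. To \emph{sweep} from a set $S$, the agent goes once through $L\setminus S$. Whenever the current set satisfies $S+i\in\F$, he probes $i$ if he has not yet done so, and adds $i$ to $S$ if it is active.

\begin{lemma}\label{lem:sweep}
Fix $\F$ and $B$, and suppose that $c_i'\le d_i$ for all $i$. Then the agent has a best response to $\R(\F,B)$ that probes only elements of $L$, ends with a sweep, and selects every break-even element that is probed and active.
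\end{lemma}

\begin{proof}
Take any best response and change it in two ways.

First, whenever it would probe a break-even element, use a private sample from that element's distribution instead, and leave the element out of the proposal. The simulated run has the same law as the original run, and the smaller proposal is still acceptable. On a break-even element $i$, the agent saves $c_i'\Pr[i\text{ probed}]$, and by \eqref{eq:probe} he gives up at most $d_i\Pr[i\text{ probed}]$. So he loses nothing.

Second, sweep from the resulting set before proposing. Each new probe gains $d_i-c_i'\ge0$ in expectation, and adding an element probed earlier gains $Y_i\ge0$. So the new policy is still a best response.

Break-even elements are now probed only during the sweep, which keeps them if they are active. An element outside $L$ has $d_i=0$, so it is break-even and is never probed.
\end{proof}

The current set in a sweep is always a member of $\F$ contained in $A$, so a safe element passes the test when its turn comes. Therefore, in any response that ends with a sweep,
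\begin{equation}\label{eq:safe}
\text{every safe $i\in L$ is probed, and is selected if it is active.}
\end{equation}

\begin{theorem}\label{thm:shared}
If $P_\I$ has an $\alpha$-selectable greedy OCRS, deterministic or randomized, then every instance of the shared-cost model with constraint $\I$ has a deterministic $\alpha$-factor strategy.
\end{theorem}

\begin{proof}
Draw $B$ as in Lemma~\ref{lem:sample}, and independently draw $\F$ from the OCRS for $p$. The principal announces $\R(\F,B)$ and the shares $c_i'=\min\{c_i,d_i\}$. Fix $\F$ and $B$ for the moment, and consider the response of Lemma~\ref{lem:sweep}. We claim that each element $i$ contributes at least $g_iv_i$ to her expected utility. Outside $L$ both quantities are $0$. For $i\in L$ we have $v_i=a_i-c_i>0$, and there are two possibilities.
\begin{itemize}
\item If $c_i'=c_i$, she pays nothing for $i$, and by \eqref{eq:safe} she receives at least $g_ia_i\ge g_iv_i$.
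\item Otherwise $i$ is break-even, so it is selected exactly when it is probed and active. By \eqref{eq:probe} and \eqref{eq:safe}, her net gain is $(a_i-k_i)\Pr[i\text{ probed}]\ge v_ig_i$.
\end{itemize}
Thus $\del\ge\sum_ig_iv_i$ for every draw of $\F$ and $B$.

Now average over the draw. With $B$ random, the elements are active independently, with probabilities $p$ and independently of $\F$, so $\E[g_i]\ge\alpha$. Moreover, $g_i$ is a function of $\F$ and $(B_j)_{j\ne i}$, and so is independent of $B_i$. Hence
\[
\E\Big[\sum_ig_iv_i\Big]=\sum_i\E[g_i]\,\E[v_i]\ge\alpha\,\opt .
\]
Some draw attains at least this average, and the principal commits to it.
\end{proof}

Feldman, Svensson, and Zenklusen \cite{FSZ} construct randomized greedy OCRS with $\alpha=1/4$ for matroids, $\alpha=1/(2e)$ for matchings, and $\alpha=3/2-\sqrt2$ for a knapsack constraint. We obtain twice the constants of \cite[Corollary~6.2]{BDP}.

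\begin{corollary}
In the shared-cost model, there are strategies with factors $1/4$, $1/(2e)$, and $3/2-\sqrt2$ for matroid, matching, and knapsack constraints, respectively.
\end{corollary}

\section{Free-Agent Model}

When the agent pays nothing, he may probe all of $L$. The discount covers this expense, so the same random mechanism works.

\begin{theorem}\label{thm:free}
If $P_\I$ has an $\alpha$-selectable greedy OCRS, deterministic or randomized, then every instance of the free-agent model with constraint $\I$ and discount $\delta\ge1-\alpha$ has a deterministic, agent-agnostic $\alpha$-factor strategy.
\end{theorem}

\begin{proof}
Draw $\F$ and $B$ as in Theorem~\ref{thm:shared}. Lemma~\ref{lem:sweep} applies because $c_i'=0$. Only elements of $L$ are probed, and $k_i\le\alpha c_i$, so \eqref{eq:safe} gives
\[
\del\ge\sum_i\big(g_ia_i-\alpha c_i\one\{i\in L\}\big).
\]
As before, $g_i$ is independent of $B_i$ and has mean at least $\alpha$. The right side therefore has mean at least $\alpha\sum_i\E[a_i-c_i\one\{i\in L\}]=\alpha\sum_i\E[v_i]\ge\alpha\,\opt$. Fix a draw for which the right side is at least its mean. That expression does not involve the agent's values, so the same draw serves for every agent.
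\end{proof}

The three schemes quoted above now give \cite[Corollary~5.3]{BDP}.

\section{Binary Model: Delegation for Matroids}\label{sec:binary}

The \emph{binary model} is the case of the standard model in which $(X_i,Y_i)$ equals a fixed pair $(x_i,y_i)$ with probability $q_i$ and equals $(0,0)$ otherwise. Here the principal pays for every probe, so she needs the agent to keep every active element that he finds. He will do so if $\F$ is a matroid. We build such an $\F$ following \cite{KP,ABHM}, with each element's surplus measured net of its cost.

Let $M=(E,\I)$ be a matroid with rank function $r$. Delete its loops, which can never be selected, and assume $\E[X_i]>c_i$ for all $i$. Given a price $t_i>0$, define the \emph{surplus} of $i$ by
\[
s_i=\big(\E[(X_i-t_i)_+]-c_i\big)_+ .
\]

\begin{lemma}\label{lem:prices}
There are prices $t_i>0$ and a matroid $(E,\F)$ with $\F\subseteq\I$ such that $s(E)=\max_{S\in\I}t(S)$, and $s(\operatorname{span}_\F S)\le t(S)$ for every $S\in\F$.
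\end{lemma}

\begin{proof}
The ratio $z_i=s_i/t_i$ is continuous and nonincreasing in $t_i$. It tends to $0$ as $t_i\to\infty$ and to $\infty$ as $t_i\to0$. Call a set $D$ \emph{tight} if $z(D)=r(D)$. Start with equal prices so high that $z(E)<1$. Lower them together, freezing $t_i$ as soon as $i$ lies in a tight set. This preserves $z(D)\le r(D)$ for all $D$. In particular $z_i\le1$, so every price freezes at a positive value.

Let $T_1>\dots>T_m$ be the final prices, and put $U_0=\emptyset$ and $U_j=\{i:t_i\ge T_j\}$. Each $U_j$ is a union of tight sets, so it is tight by submodularity. Let $N_j$ be the minor $(M/U_{j-1})|C_j$, where $C_j=U_j\setminus U_{j-1}$, and let $r_j$ be its rank function. Let $\F$ consist of the independent sets of $N_1\oplus\dots\oplus N_m$. These are independent in $M$, by the definition of contraction and induction on $j$. For $D\subseteq C_j$,
\[
s(D)=T_j\big(z(D\cup U_{j-1})-z(U_{j-1})\big)\le T_j\big(r(D\cup U_{j-1})-r(U_{j-1})\big)=T_j\,r_j(D),
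\]
with equality for $D=C_j$. Summing the equalities gives $s(E)=\sum_jT_j(r(U_j)-r(U_{j-1}))$, which is the price of a greedy basis of $M$, and so equals $\max_{S\in\I}t(S)$. Summing the inequalities for $D=C_j\cap\operatorname{span}_\F S$, which has $r_j(D)=|S\cap C_j|$, gives the second claim.
\end{proof}

\begin{theorem}\label{thm:matroid}
Let $\I$ be a matroid constraint, and suppose that $\E[X_i]>c_i$ and $\E[Y_i]>c_i$ for all $i$. Then there is a deterministic $1/2$-factor strategy in the binary model. There is also one in the shared-cost model, where the distributions need not be binary.
\end{theorem}

\begin{proof}
Take $t$ and $\F$ from Lemma~\ref{lem:prices}. In any non-delegated policy, the net gain from $i$ is at most
\[
t_i\one\{i\in S\}+\big((X_i-t_i)_+-c_i\big)\one\{i\text{ probed}\}.
\]
By \eqref{eq:probe}, it follows that $\opt\le\max_{S\in\I}t(S)+s(E)=2s(E)$.

The principal announces $\R(\F,B)$, where $B_i=[t_i,\infty)$ if $s_i>0$ and $B_i=\emptyset$ otherwise. In both models, the agent has a best response that probes only elements of $L$, ends with a sweep, and selects every probed active element with $k_i>0$. In the shared-cost model this is Lemma~\ref{lem:sweep}, with $c_i'=\min\{c_i,d_i\}$.

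In the binary model, we charge the costs to the selected elements, as in \cite{KWW,Singla}. An element $i\in L$ has $x_i>t_i>0$, so it is active exactly when its outcome is $(x_i,y_i)$. Put $w_i=y_i-c_i/q_i>0$. By \eqref{eq:probe}, $\Pr[i\in S]\le q_i\Pr[i\text{ probed}]$, so every policy earns the agent at most $\E[w(S)]$. A sweep from $\emptyset$ selects every probed active element, and so earns exactly $\E[w(S)]$. If it runs in decreasing order of $w_i$, it is the matroid greedy algorithm on $A$, and it maximizes $w(S)$ in every realization. This sweep is the required best response.

In either model, the principal's net gain from $i\in L$ is
\[
t_i\Pr[i\in S]+\E\big[(X_i-t_i)_+\one\{i\in S\}\big]-k_i\Pr[i\text{ probed}].
\]
If $k_i=0$, the last two terms total at least $g_i\,\E[(X_i-t_i)_+]\ge g_is_i$, by \eqref{eq:safe}. If $k_i>0$, they equal $(\E[(X_i-t_i)_+]-k_i)\Pr[i\text{ probed}]\ge s_ig_i$, by \eqref{eq:probe} and \eqref{eq:safe}. After the sweep, $S$ spans $A$ in $\F$, so every element outside $\operatorname{span}_\F S$ is safe. Since $s_i=0$ outside $L$, Lemma~\ref{lem:prices} gives
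\[
\del\ge\E\big[t(S)+s(E\setminus\operatorname{span}_\F S)\big]\ge s(E)\ge\tfrac12\,\opt.\qedhere
\]
\end{proof}

\section{Open Questions}

\begin{itemize}
\item Lemma~\ref{lem:sweep} postpones the break-even elements by appealing to the agent's indifference. Does factor $\alpha$ survive in the shared-cost model if he breaks ties against the principal?
\item Our proof for the binary model needs the greedy algorithm to be optimal for the agent. Does an $\alpha$-selectable greedy OCRS give an $\Omega(\alpha)$-factor strategy in that model for constraints other than matroids?
\end{itemize}

\end{document}
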